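# Regret under sequential designs with a monotone covariate effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subjects arrive with i.i.d. real covariates, and each receives one of two treatments. The mean difference $\mu(x)$ between the treatments is nondecreasing, and the responses have conditional second moments bounded by a known constant. The one-armed bandit with a covariate is a special case. We construct a single rule whose regret after $n$ stages is at most a constant times

$$\rho_n=\int_0^1\min\Big\{\frac1{s\,m(s)},\sqrt{\frac ns}\Big\}\,ds,$$

where $m$ is the quantile function of $|\mu(X)|$. The constant depends only on the moment bound, and the rule does not use $n$, $m$ or the distribution of $X$. For the one-armed problem with uniform covariates, standard normal errors and $|\mu|\le1$, the minimax regret over every class defined by a lower bound on $m$ has order $\rho_n$, even if all responses are revealed. In that model the bound is also sharp at each $\mu$ satisfying a regularity condition, among rules that obey it everywhere. However, no rule is within a constant factor of the fully informed isotonic rule at every $\mu$.

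*Key words and phrases:* One-armed bandit; covariate; isotonic regression; sequential design; margin condition; adaptation.

## 1. Introduction

A consistency theorem does not tell an experimenter how much is lost while learning. Tantiyaswasdikul and Woodroofe (1994) proved that isotonic smoothing splines are consistent under designs in which the experimenter sees $X_k$ and then decides whether to observe $Y_k$, provided that enough responses are observed. Their designs came from the one-armed bandit with a covariate, in which an observed response is also a reward. Parametric versions of that problem were treated by Woodroofe (1979), Sarkar (1991) and Goldenshluger and Zeevi (2009). We ask how large the regret must be when the mean reward $\mu$ is known only to be nondecreasing.

The closest result we know is that of Chatterjee and Sen (2021). For two monotone arms, uniform covariates and a known horizon, they obtain regret $O(n^{2/3}\log^{3/2}n)$, and $O(\sqrt{kn}\log^2n)$ for step functions with $k$ pieces. Most other nonparametric work assumes smoothness. With Hölder exponent $\gamma\le1$ and margin exponent $\alpha\le1/\gamma$, the minimax regret has order $n^{1-\gamma(1+\alpha)/(2\gamma+1)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; see Ma and Cai, 2026, for single-index rewards). In general that order cannot be attained without knowing $\gamma$ (Gur et al., 2022).

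When the difference between the arms is monotone, the answer is the functional $\rho_n$ of the abstract. Section 2 gives one rule with regret $O(\rho_n)$ for all $n$ and all nondecreasing $\mu$. It needs only i.i.d. covariates and a known second moment bound. Section 3 gives lower bounds in the normal one-armed model. They show that, on every margin class, neither ignorance of the class nor the loss of the skipped responses costs more than a constant factor. For power margins, the exponent in $\rho_n$ is the one suggested by classification with fully observed data (Massart and Nédélec, 2006). The contribution here is the exact order for an arbitrary margin function, attained by one rule with no additional logarithmic factor.

There are two qualifications. The constants in the rule are large and have not been optimized. Also, $m$ counts the zeros of $\mu$, so $\rho_n$ has order $\sqrt n$ if $\mu(X)=0$ with positive probability. Theorem 4 shows that for such functions the skipped responses can cost an unbounded factor.

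The rule borrows three devices: stopping boundaries of order $\sqrt n$ (Vogel, 1960), removal of an outer quarter of an interval (Agarwal et al., 2013), and backtracking in a noisy search (Feige et al., 1994; Vakili and Zhao, 2019).

## 2. Derivation

*A covariate model.* Let $X_1,X_2,\dots$ be identically distributed real random variables, with $X_k$ independent of the history $\mathcal F_{k-1}$. After seeing $X_k$, the experimenter chooses $\delta_k\in\{0,1\}$, possibly at random, and receives and observes $Y_k^{\delta_k}$. Suppose that

1. $E(Y_k^1-Y_k^0\mid\mathcal F_{k-1},X_k)=\mu(X_k)$, where $\mu$ is nondecreasing;
2. $E\{(Y_k^0)^2+(Y_k^1)^2\mid\mathcal F_{k-1},X_k\}\le\sigma^2/2$, where $\sigma$ is known.

The mean of $Y_k^0$ may otherwise depend on $X_k$ and the past in any way. The one-armed problem is the case $Y_k^0=0$. The regret of a rule $\delta$ is

$$R_n(\delta,\mu)=E\sum_{k=1}^n\{\mu_+(X_k)-\delta_k\mu(X_k)\}.$$

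To *probe* at stage $k$ is to choose $\delta_k$ by a fair coin and record $Z_k=2(2\delta_k-1)Y_k^{\delta_k}/\sigma$. Until Theorem 1, take $\sigma=1$. Then $Z_k$ has conditional mean $\mu(X_k)$ and conditional second moment at most one, and $|\mu|\le1$.

The rule will use the covariates only through comparisons, with ties broken by independent uniform variables. By the randomized probability transform, we may therefore assume that $X_k$ is uniform on $[0,1]$. This changes neither the regret nor the distribution of $|\mu(X)|$. The endpoints $0$ and $1$ correspond to $-\infty$ and $+\infty$ on the original scale.

Let $\theta=\sup\{x:\mu(x)<0\}$, with $\sup\emptyset=0$. For an interval $J=[a,b]$, write $|J|=b-a$ and

$$\ell(J)=\int_0^a\mu_+\,dx+\int_b^1\mu_-\,dx.$$

This is the regret per stage incurred outside $J$ by choosing $0$ on its left and $1$ on its right. It does not increase when $J$ is enlarged, and it vanishes if $\theta\in J$.

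*The benchmark.* For $0<s\le1$ and $t\ge1$, let

$$m(s)=\inf\{u:P(|\mu(X)|\le u)\ge s\},\qquad h_t=\sup\{s\le1:ts\,m(s)^2\le1\},$$

and let $\rho_n=\rho_n(\mu)$ be as in the abstract. The equation defining $h_t$ is analogous to the rate equations of Cator (2011) for the isotonic estimator. Observe that

$$P\{|\mu(X)|<m(s)\}\le s.\tag{1}$$

**Lemma 1.** *Suppose that $|\mu|\le1$. Then $th_t\ge1$. Also $m(s)\le(th_t)^{-1/2}$ for $s\le h_t$, and $m(s)\ge(th_t)^{-1/2}$ for $s>h_t$. Moreover,*

$$\rho_n=2\sqrt{nh_n}+\int_{h_n}^1\frac{ds}{s\,m(s)},\qquad\sum_{j\ge0:\,2^j\le n}\sqrt{2^jh_{2^j}}\le2\rho_n.\tag{2}$$

**Proof.** The function $s\,m(s)^2$ is nondecreasing, left continuous and at most $s$. This gives everything but the last inequality. For that, write $\sqrt{th_t}=\frac12\int_0^{h_t}\sqrt{t/s}\,ds$. The sum then equals

$$\frac12\int_0^1s^{-1/2}\sum_{j\ge0}2^{j/2}\,I\Big\{2^j\le\min\Big(n,\frac1{s\,m(s)^2}\Big)\Big\}\,ds,$$

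and $\sum_{2^j\le x}2^{j/2}\le4\sqrt x$. $\square$

*Rounds and runs.* Let $r=1200$. An integer $L\ge1$ and a number $B\ge2$, both absolute constants, will be chosen in Lemma 5. In this section $C$ denotes constants that depend only on $r$, $L$ and $B$.

A *run* of length $T$ from an interval $J_0$ occupies $T$ stages. It consists of *rounds* on intervals $J_0\supset J_1\supset\cdots$, the last of which is interrupted when time expires. A round on $J$ has two parts.

1. *The survey.* Choose $1$ if and only if $X_k\ge\inf J$, until $4r-1$ covariates have fallen in $J$. Let $\hat w$ be $4r-1$ divided by the number of stages used. The order statistics of ranks $r$, $2r$ and $3r$ among these covariates divide $J$ into cells $C_1<C_2<C_3<C_4$.

2. *The test.* Choose $0$ to the left of $C_2$, choose $1$ to the right of $C_3$, and probe in $C_2\cup C_3$. Over the stages of this test, accumulate
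$$S^-=-\sum Z_kI\{X_k\in C_2\},\qquad S^+=\sum Z_kI\{X_k\in C_3\}.$$
Stop when one of them reaches or exceeds $b=B\sqrt{T\hat w}$. Remove $C_1$ from $J$ if it is $S^-$, and remove $C_4$ if it is $S^+$. This is a *cut*, and the closed interval that remains is used in the next round.

Let $\bar\mu_l$ be the average of $\mu$ on $C_l$. Call the removal of $C_1$ *wrong* if $\bar\mu_2\ge0$, and the removal of $C_4$ wrong if $\bar\mu_3\le0$. A cut that is not wrong creates a left endpoint at most $\theta$ or a right endpoint at least $\theta$, and it leaves $\ell$ unchanged.

With $w=|J|$ and $p_l=|C_l|/w$, define the *distortion* of the round by

$$\kappa=\max\{1/p_1,\dots,1/p_4,\ \hat w/w,\ w/\hat w\}\ge4.$$

For this definition, complete an interrupted survey with auxiliary covariates.

Given the history at the start of the round, $(p_1,\dots,p_4)$ has the Dirichlet $(r,r,r,r)$ distribution. The duration $\tau'$ of the complete survey is a sum of $4r-1$ geometric variables with mean $1/w$. So the positive moments of $w\tau'$ are bounded uniformly in $w$, and $P(w\tau'\le x)\le x^{4r-1}$. Consequently, for an absolute constant $c_0$,

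$$E\kappa^9\le c_0,\qquad\beta:=E\sqrt{1-\min(p_1,p_4)}<1.\tag{3}$$

Neither $c_0$ nor $\beta$ depends on $L$ or $B$.

We use the inequality of Dubins and Savage (1965). If $M$ is a square integrable martingale with $M_0=0$ and predictable variation $\langle M\rangle$, then for $a\ge0$ and $b>0$,

$$P\{M_t\ge b+a\langle M\rangle_t\text{ for some }t\}\le\frac1{1+ab}.\tag{4}$$

**Lemma 2.** *Condition on the history at the start of a test. Let $\tau\le T$ be its duration, and let $D'$ be $T$ times the increase in $\ell$ that it causes. Then the expected regret incurred inside $J$ during the test is at most $3B\kappa^2\sqrt{Tw}$, and*

$$E\tau\le6B\kappa^2T\sqrt{h_T/w},\qquad P(\text{wrong cut})\le\frac\kappa B,\qquad ED'\le\frac{\kappa\sqrt{Tw}}B.$$

**Proof.** Let $\Delta=\max(-\bar\mu_2,\bar\mu_3)$. Since $\bar\mu_2\le\bar\mu_3$, both averages are at most $\Delta$ in absolute value. By monotonicity, $\mu\le\Delta$ a.e. on $C_1\cup C_2$ and $\mu\ge-\Delta$ a.e. on $C_3\cup C_4$. Hence

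$$\int_{C_2}|\mu|\,dx=-|C_2|\bar\mu_2+2\int_{C_2}\mu_+\,dx\le3|C_2|\Delta,\tag{5}$$

and similarly for $C_3$. So the expected regret inside $J$ is at most $3w\Delta$ per stage.

One of $S^\pm$ has drift $a$ per stage, where $w\Delta/\kappa\le a\le w$. Its martingale part $M$, stopped at $\tau$, has predictable variation at most $Tw$. This sum is below $b$ at time $\tau-1$, so $a(\tau-1)\le b+\max|M|$. By Doob's inequality,

$$aE\tau\le(B\sqrt\kappa+3)\sqrt{Tw}\le B\kappa\sqrt{Tw}.$$

Therefore

$$w\Delta\,E\tau\le B\kappa^2\sqrt{Tw},\tag{6}$$

which proves the regret bound.

By (1), $|\mu|\ge m(w/\kappa)$ on at least half of $C_2\cup C_3$. So (5) gives $\Delta\ge m(w/\kappa)/6$. If $w/\kappa>h_T$, then $\Delta\ge1/(6\sqrt{Th_T})$ by Lemma 1, and the bound on $E\tau$ follows from (6). Otherwise it follows from $\tau\le T$.

Now suppose that $\bar\mu_2\ge0$. The martingale part of $S^-$ is $M_t=S_t^-+t|C_2|\bar\mu_2$, and $\langle M\rangle_t\le t|C_2|$. Removal of $C_1$ therefore requires $M_t\ge b+\bar\mu_2\langle M\rangle_t$ for some $t\le T$. By Kolmogorov's inequality and (4), its probability is at most

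$$\min\Big\{\frac{Tw}{b^2},\frac1{1+\bar\mu_2b}\Big\}.$$

This cut increases $\ell$ by at most $w\bar\mu_2$, so it contributes at most $Tw/b$ to $ED'$. The other cut is symmetric. The last two assertions follow, since $b\ge B\sqrt{Tw/\kappa}$, $B\ge2$ and $\kappa\ge4$. $\square$

For a run, let $w_i=|J_i|$ and let $\kappa_i$ be the distortion of the round on $J_i$. If fewer than $i$ cuts are made, set $w_i=0$ and $\kappa_i=1$. Consider the first $L$ cuts, or all of them if there are fewer. Let $W$ be the event that one of these is wrong, and let $D$ be $T$ times the increase in $\ell$ that they cause. Put $\Lambda=(\kappa_0\cdots\kappa_{L-1})^8$.

**Lemma 3.** *Given the history at the start of a run:*

(a) $E\sqrt{w_i}\le\beta^i\sqrt{w_0}$;

(b) *the expected regret of the run is at most* $T\ell(J_0)+C\sqrt{Tw_0}$;

(c) *the probability of fewer than $L$ cuts is at most* $C\sqrt{h_T/w_0}$;

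(d) $E(\Lambda;W)\le Lc_0^L/B$ *and* $E(\Lambda D)\le Lc_0^L\sqrt{Tw_0}/B$.

**Proof.** Part (a) follows from (3).

The survey on $J_i$ incurs expected regret at most $\min(4r,Tw_i)\le2\sqrt{rTw_i}$ inside $J_i$. The expected regret outside the current intervals is at most the expectation of $T\ell(J_{\rm last})$, where $J_{\rm last}$ is the final interval. By Lemma 2 and (3), the total is at most $T\ell(J_0)+C\sum_iE\sqrt{Tw_i}$. Thus (b) follows from (a).

The expected duration of the survey on $J_i$ is at most

$$\min(T,4r/w_i)\le2\sqrt r\,T\sqrt{h_T/w_i},$$

because $Th_T\ge1$. If round $i$ occurs, then $w_i\ge w_0/(\kappa_0\cdots\kappa_{i-1})$. By Lemma 2 and (3), the first $L$ rounds therefore have expected total duration at most $CT\sqrt{h_T/w_0}$. If there are fewer than $L$ cuts, that duration is $T$. Markov's inequality gives (c).

For (d), bound $I_W$ and $D$ by sums over the rounds $i<L$. In the $i$th term, take conditional expectations from round $L-1$ back to round $0$. By Lemma 2 and (3), round $i$ contributes a factor at most $c_0/B$ in the first case and $c_0\sqrt{Tw_0}/B$ in the second. Every other round contributes at most $c_0$. $\square$

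*The rule.* The rule $\delta^*$ maintains an interval $Q_j$, beginning with $Q_0=[0,1]$. Epoch $j=0,1,\dots$ has $2T$ stages, where $T=2^j$.

1. Make a run of length $T$ from $Q_j$. Keep its $T$ covariates and discard its cuts.
2. Let $c$ be the number of these covariates in $Q_j$. Extend $Q_j$ on each side to the $(c+r)$th nearest of them on that side, or to the end of $[0,1]$ if there are fewer. Call the result $J_0$.
3. Make a run of length $T$ from $J_0$. Put $Q_{j+1}=J_L$ if there are at least $L$ cuts and each endpoint of $J_L$ either was created by one of these cuts or is $0$ or $1$. Otherwise put $Q_{j+1}=J_0$.

Thus an interval is retained only if both of its ends are confirmed by new data. Otherwise the search widens.

For the analysis, let $Q^+$ be the interval obtained by extending $Q$ by $|Q|/2$ on each side and intersecting with $[0,1]$. Let $d(Q)\ge0$ be the number of times this operation must be applied before $\theta$ is covered. Put $A=(3/2)^8$.

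**Lemma 4.** (a) *If $J\subset J'$, then*
$$A^{d(J')}\le A^{d(J)}\le A^{d(J')+1}(|J'|/|J|)^8.$$

(b) *Given the history at the start of epoch $j$, with $Q=Q_j$ and $q=|Q|$, the interval formed in step 2 satisfies*
$$E|J_0|\le3q+2r/T,\qquad P(J_0\not\supset Q^+)\le2/r.$$

**Proof.** The operation $Q\mapsto Q^+$ preserves inclusion. It multiplies length by at least $3/2$, unless it produces $[0,1]$. So $t$ applications move each endpoint of $J$ either to the end of $[0,1]$ or by at least $|J|\{(3/2)^t-1\}$. The result contains $J'$ once $(3/2)^t\ge|J'|/|J|$. This proves (a).

For (b), assume $q<1$. Given $c$, the other $T-c$ covariates are uniform on the complement of $Q$. So each extension has conditional mean at most $(1-q)(c+r)/(T-c+1)$. Since $c$ is binomial $(T,q)$,

$$E\frac{(1-q)c}{T-c+1}\le q,\qquad E\frac{1-q}{T-c+1}\le\frac1{T+1}.$$

This gives the first assertion.

Let $c'$ count the covariates in $Q^+\setminus Q$ on one side of $Q$. The interval $J_0$ covers that side unless $c'-c\ge r$. The difference $c'-c$ has mean at most $-Tq/2$ and variance at most $3Tq/2$. By Chebyshev's inequality,

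$$P(c'-c\ge r)\le\frac{3Tq/2}{(r+Tq/2)^2}\le\frac1r.\qquad\square$$

The next quantity combines the cost of searching $Q_j$, the cost of the errors already made, and the number of epochs needed to undo them:

$$V_j=A^{d(Q_j)}\Big\{\sqrt{2^j|Q_j|+r}+2^j\ell(Q_j)\Big\}.$$

**Lemma 5.** *The absolute constants $L$ and $B$ can be chosen so that, given the history at the start of epoch $j$,*

$$EV_{j+1}\le\tfrac12V_j+C\sqrt{Th_T},\qquad T=2^j.$$

**Proof.** Write $Q,Q',V,V'$ for $Q_j,Q_{j+1},V_j,V_{j+1}$, and let $q=|Q|$. The notation of Lemma 3 refers to the second run. Put

$$U=\sqrt{2T|J_0|+r},\qquad H=A^{d(Q)}\{U+2T\ell(Q)\},\qquad G=\{J_0\supset Q^+\}.$$

By Lemma 4, $EU^2\le6(Tq+r)$, and therefore $EH^2\le6V^2$. The following five cases cover all outcomes.

(i) *$W$ occurs.* If $L$ cuts are made, then $(|J_0|/|J_L|)^8\le\Lambda$. So Lemma 4(a) gives $V'\le A\Lambda\{H+2A^{d(Q)}D\}$ for either choice of $Q'$. By Lemma 3(d), this case contributes at most $8ALc_0^LV/B$ to $EV'$.

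(ii) *$W$ fails and $Q'=J_L$.* Each endpoint of $J_L$ is on the correct side of $\theta$, so $\theta\in Q'$ and $V'=\sqrt{2Tw_L+r}$. By Lemma 3(a), the contribution is at most $\sqrt6\,\beta^LV+\sqrt r$.

(iii) *$Q'=J_0$ and $G$ fails.* Here $V'\le H$. By Schwarz's inequality, the contribution is at most $\sqrt{12/r}\,V=V/10$.

(iv) *$Q'=J_0$, $G$ holds and $\theta\notin Q$.* Here $d(Q')\le d(Q)-1$, so $V'\le H/A$. The contribution is at most $\sqrt6\,V/A\le V/10$.

(v) *$Q'=J_0$, $G$ holds, $W$ fails and $\theta\in Q$.* Here $V'=U$. Any endpoint of $J_0$ other than $0$ or $1$ is at distance at least $q/2$ from $\theta$. If there were $L$ cuts and $w_L<q/2$, then $J_L$ would contain $\theta$ and exclude every such endpoint, and the rule would have taken $Q'=J_L$. So either there are fewer than $L$ cuts or $w_L\ge q/2$.

By Lemma 3(c), the first possibility contributes at most $C\sqrt{Th_T}+\sqrt r$. If $Tq\le r$, the second contributes at most $EU\le\sqrt{12r}$. If $Tq>r$, then $E|J_0|\le5q$, and Lemma 3(a) gives $P(w_L\ge q/2)\le\sqrt{10}\,\beta^L$. The contribution is then at most $5\beta^{L/2}V$, by Schwarz's inequality.

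Adding the five contributions and using $Th_T\ge1$,

$$EV'\le\Big(\frac15+8\beta^{L/2}+\frac{8ALc_0^L}B\Big)V+C\sqrt{Th_T}.$$

Choose $L$ so that $8\beta^{L/2}\le1/10$, and then take $B=40ALc_0^L$. $\square$

**Theorem 1.** *There is an absolute constant $C$ such that, under conditions 1 and 2, for every covariate distribution and every $n\ge1$,*

$$R_n(\delta^*,\mu)\le C\int_0^1\min\Big\{\frac{\sigma^2}{s\,m(s)},\ \sigma\sqrt{\frac ns}\Big\}\,ds.$$

*In particular, $R_n(\delta^*,\mu)\le C\max(\sigma,\sigma^2)\rho_n(\mu)$.*

**Proof.** By scaling, assume $\sigma=1$. By Lemmas 3(b) and 4(b), the expected regret of epoch $j$ is at most $C\,EV_j$. The epochs with $2^j\le n$ cover the first $n$ stages, and the regret at every stage is nonnegative. Summing the inequality of Lemma 5 gives

$$\sum_{2^j\le n}EV_j\le2\sqrt{1+r}+2C\sum_{2^j\le n}\sqrt{2^jh_{2^j}}.$$

The theorem follows from (2), since $\rho_n\ge2$. $\square$

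**Example.** For every $\mu$, $\rho_n\le2\sqrt n$. The same rule has smaller regret whenever $|\mu(X)|$ is less concentrated near zero.

| Condition | $\rho_n$ |
|---|---|
| $P(\lvert\mu(X)\rvert\le u)=O(u^\alpha)$, $\alpha>0$ | $O(n^{1/(2+\alpha)})$ |
| $X$ uniform, $\mu(\theta)=0$, $0<\mu'(\theta)<\infty$ | of order $n^{1/3}$ |
| $m(s)=\{\log(e/s)\}^{-\gamma}$, $\gamma>0$ | of order $(\log n)^{1+\gamma}$ |
| $\lvert\mu\rvert\equiv\Delta$, $n\Delta^2\ge1$ | $\{2+\log(n\Delta^2)\}/\Delta$ |

## 3. Optimality among sequential designs

*The normal model.* Throughout this section, $X_k$ is uniform on $[0,1]$, $Y_k^0=0$, and $Y_k^1=Y_k=\mu(X_k)+\varepsilon_k$. The errors are independent standard normal variables, independent of the covariates. The function $\mu$ belongs to the class $\mathcal M$ of nondecreasing functions from $[0,1]$ to $[-1,1]$. Theorem 1 applies with $\sigma=2$. Competing rules may be randomized and may depend on $n$.

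A rule is *fully informed* if it may use all of $Y_1,\dots,Y_{k-1}$ at stage $k$, whatever its earlier choices were. Unless this is stated, a rule sees $Y_k$ only when $\delta_k=1$.

*Minimax regret.* Write $m_\nu$ for the quantile function of $|\nu(X)|$. For a nondecreasing, left continuous $m:(0,1]\to[0,1]$, let

$$\mathcal M(m)=\{\nu\in\mathcal M:m_\nu\ge m\},$$

and compute $\rho_n$ and $h_n$ from $m$.

**Theorem 2.** *There is an absolute constant $C$ such that, in the normal model, for every such $m$ and every $n\ge1$,*

$$\frac{\rho_n}{1000}\le\inf_\delta\sup_{\nu\in\mathcal M(m)}R_n(\delta,\nu)\le\sup_{\nu\in\mathcal M(m)}R_n(\delta^*,\nu)\le C\rho_n.$$

*The infimum may be taken over all fully informed rules, including those that depend on $m$.*

**Proof.** The upper bound follows from Theorem 1, because $\rho_n(\nu)\le\rho_n$ on $\mathcal M(m)$. The lower bound uses Assouad's method (see Tsybakov, 2009, Chapter 2), with one unknown sign at each scale.

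Put $h=h_n$, $u=(nh)^{-1/2}\le1$, $s_j=3^{-j}$ and $u_j=\max\{m(s_j),u\}$. Let $N$ be the first $j$ with $s_j\le h$. Then $s_N>h/3$, and $u_N=u$ by Lemma 1.

Given signs $e_0,\dots,e_N$, construct $\nu$ as follows, starting from $I_0=[0,1]$.

- If $e_j=+1$, let $\nu=u_j$ on the right two thirds of $I_j$, and let $I_{j+1}$ be the left third.
- If $e_j=-1$, let $\nu=-u_j$ on the left two thirds of $I_j$, and let $I_{j+1}$ be the right third.

Finally let $\nu=u$ on $I_{N+1}$. Since $u_j$ is nonincreasing in $j$, $\nu$ is nondecreasing. Its quantile function $m_\nu$ equals $u_j$ on $(s_{j+1},s_j]$ and $u$ on $(0,s_{N+1}]$. So $\nu\in\mathcal M(m)$.

Reversing $e_j$ changes $\nu$ only on $I_j$, and by at most $2u_j$. The Kullback–Leibler divergence between the two distributions of the first $k-1$ pairs is thus at most $2(k-1)s_ju_j^2$. On the middle third of $I_j$, the two functions equal $u_j$ and $-u_j$.

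The sum of the error probabilities of a test is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). So if $(k-1)s_ju_j^2\le1$, the regret incurred on this middle third at stage $k$, averaged over $e_j$, is at least $e^{-2}s_ju_j/12$. Since $ns_ju_j^2\ge1/3$, at least $1/(3s_ju_j^2)$ stages $k\le n$ qualify. The middle thirds are disjoint. Hence the regret, averaged over all signs, is at least

$$\frac{e^{-2}}{36}\sum_{j=0}^N\frac1{u_j}.$$

On the other hand, $m\ge u_j$ on $(s_j,s_{j-1}]\cap(h,1]$ for $1\le j\le N$. So (2) gives $\rho_n\le(2+\log3)\sum_{j=0}^N1/u_j$, and the theorem follows. $\square$

*Regret at a given function.* A minimax bound leaves open the possibility that another rule does much better at a particular $\mu$ while keeping the guarantee of Theorem 1 elsewhere. The next theorem limits that possibility. Its proof applies the change of measure of Lai and Robbins (1985) at every distance from $\theta$.

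**Theorem 3.** *In the normal model, fix $n$ and $K\ge1$. Suppose that $R_n(\delta,\nu)\le K\rho_n(\nu)$ for all $\nu\in\mathcal M$. Let $\mu\in\mathcal M$ and $s_0=3\cdot10^5K^2\rho_n(\mu)^2/n$. If $s_0<\theta$, then*

$$R_n(\delta,\mu)\ge\frac18\int_{s_0}^\theta\frac{ds}{s\,|\mu(\theta-s)|}.$$

**Proof.** Write $\rho=\rho_n(\mu)$, $h=h_n$ and $u=(nh)^{-1/2}$. By (1) and Lemma 1, the set $\{|\mu|<u\}$ has measure at most $h$, and $\rho^2\ge4nh\ge4$. Define

$$\omega(\cdot)=E_\mu\sum_{k=1}^n\delta_kI\{X_k\in\cdot\},\qquad\Phi(s)=\int_{\theta-s}^\theta\mu^2\,d\omega.$$

The measure $\omega$ has density at most $n$.

Fix $s\in[s_0,\theta]$. Let $\nu=\mu$ on $[0,\theta-s]$ and $\nu=\max(\mu,u)$ elsewhere. Then $\nu\in\mathcal M$, and $|\nu|\ge|\mu|$ outside an interval of length $s$. So $m_\nu(t)\ge m_\mu(t/2)$ for $2s\le t\le1$, and

$$\rho_n(\nu)\le2\sqrt{2ns}+\sqrt2\,\rho\le5\sqrt{ns}.\tag{7}$$

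Let $\mathrm{KL}$ be the divergence of the law of the observed history under $\mu$ from its law under $\nu$. Separating the set $\{|\mu|<u\}$ from its complement gives

$$\mathrm{KL}=\tfrac12\int(\nu-\mu)^2\,d\omega\le2+2\Phi(s).\tag{8}$$

We claim that

$$\mathrm{KL}\ge\frac14\log\frac s{400K^2h}.\tag{9}$$

If $\omega(\theta-s,\theta)>ns/4$, then $\mathrm{KL}\ge u^2ns/8=s/(8h)$, which implies (9).

Otherwise, let $N$ be the number of covariates in $(\theta-s,\theta)$, let $N_0$ be the number of them whose responses are skipped, and put $\xi=\min\{1,N_0/(ns)\}$. Since $N$ is binomial $(n,s)$ and $ns\ge4$,

$$E_\mu\xi\ge E\min\Big\{1,\frac N{ns}\Big\}-\frac14\ge\frac34-\frac1{2\sqrt{ns}}\ge\frac12.$$

Under $\nu$, each of these skipped responses costs $u$. So (7) gives $E_\nu\xi\le5K\sqrt{h/s}$. For any $[0,1]$-valued statistic, the data processing inequality gives

$$\mathrm{KL}\ge(E_\mu\xi)\log(1/E_\nu\xi)-\log2$$

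(Garivier et al., 2019). This proves (9).

By (8) and (9), and since $400e^8K^2h\le s_0$,

$$\Phi(s)\ge\tfrac18\log_+(s/s_0),\qquad0<s\le\theta.$$

The function $g(s)=1/|\mu(\theta-s)|$ is nonincreasing, so each set $\{g>v\}$ is an initial interval of $(0,\theta)$. Apply the last inequality to these intervals and integrate over $v$. This gives

$$R_n(\delta,\mu)\ge\int_0^\theta|\mu|\,d\omega=\int_0^\theta g\,d\Phi\ge\frac18\int_{s_0}^\theta g(s)\frac{ds}s.\qquad\square$$

**Corollary.** *Let $\mu\in\mathcal M$ have $\theta>0$, and suppose that for some $\lambda<\infty$,*

$$|\mu(\theta-s)|\le\lambda\,m_\mu(s/2),\qquad0<s<\theta.\tag{10}$$

*For each $K\ge1$ there is a $c=c(K,\lambda,\theta)>0$ such that, for all large $n$, every rule satisfying the hypothesis of Theorem 3 has $R_n(\delta,\mu)\ge c\rho_n(\mu)$.*

**Proof.** Write $m=m_\mu$. By (10), $m>0$, so $\rho_n/\sqrt n\to0$ by dominated convergence. Hence $2s_0<\theta$ for large $n$. Put $\Gamma=\int_{s_0}^\theta ds/\{s\,m(s)\}$. Then $R_n(\delta,\mu)\ge\Gamma/(8\lambda)$ and $\Gamma\ge\log2/m(2s_0)$.

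Let $s_1=\rho_n^2/(16n)$. The range $(0,s_1)$ contributes at most $\rho_n/2$ to the integral defining $\rho_n$. So

$$\frac{\rho_n}2\le\Gamma+\frac{\log(s_0/s_1)+\log(1/\theta)}{m(s_1)}.$$

The ratio $s_0/s_1$ depends only on $K$. Also $m(s)\le|\mu(\theta-s)|\le\lambda m(s/2)$ for $s<\theta$, so $m(2s_0)/m(s_1)$ is bounded in terms of $K$ and $\lambda$. Therefore $\rho_n\le C(K,\lambda,\theta)\Gamma$. $\square$

Condition (10) holds if $|\mu(x)|$ lies between two positive multiples of $|x-\theta|^\gamma$ for $x\ne\theta$, where $\gamma\ge0$. This includes jumps across zero and crossings with positive slope.

*Comparison with the isotonic estimator.* Theorem 2 compares $\delta^*$ with fully informed rules class by class. The corresponding statement function by function is false for every rule. Let $\hat\theta_t$ be the smallest minimizer on $[0,1]$ of

$$G_t(x)=\sum_{k\le t}Y_kI\{X_k\le x\}.$$

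This is the point at which the isotonic estimator based on all $t$ responses changes sign. Let $\delta^I$ be the fully informed rule $\delta^I_{t+1}=I\{X_{t+1}>\hat\theta_t\}$.

**Theorem 4.** *There is an absolute constant $C$ with the following property in the normal model. If $n\ge3$, $K\ge2$, and a rule $\delta$ that sees only the selected responses satisfies*

$$R_n(\delta,\mu)\le KR_n(\delta^I,\mu)\quad\text{for all }\mu\in\mathcal M,$$

*then $\log\log n\le CK\log K$.*

**Proof.** In this proof $C$ and $c$ denote positive absolute constants. For $0<w\le1/22$ and $0<\Delta\le1$, let $\mu_\Delta=-\Delta$ on $[0,1-w]$ and $\mu_\Delta=0$ elsewhere. We first show that

$$\sup_{\mu\in\mathcal M}R_n(\delta^I,\mu)\le C\sqrt n,\qquad R_n(\delta^I,\mu_\Delta)\le\frac{C\log(1/w)}\Delta.\tag{11}$$

For $t\ge1$, the regret of $\delta^I$ at stage $t+1$ is at most $2E\sup_x|G_t(x)/t-\int_0^x\mu|$. By symmetrization and Doob's inequality, this is at most $C/\sqrt t$. The first bound follows.

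Under $\mu_\Delta$, the regret at stage $t+1$ is $\Delta E(1-w-\hat\theta_t)_+$. Let

$$S=G_t(1-w)-\min_{y\ge1-w}G_t(y),$$

and for $0<x<1-w$ let $N_x$ count the first $t$ covariates that lie in $[1-w-x,1-w]$. If $\hat\theta_t<1-w-x$, then for some $l\ge N_x$ the $l$ responses nearest to $1-w$ on its left have sum $\Sigma_l\ge S$. Given the covariates and $S$, the sequence $\exp(\Delta\Sigma_l+\Delta^2l/2)$ is a martingale with mean one. So

$$P(\hat\theta_t<1-w-x)\le Ee^{-\Delta S-\Delta^2N_x/2}\le(Ee^{-2\Delta S})^{1/2}e^{-tx\Delta^2/4}.$$

The maximum of a standard normal random walk over times $0,\dots,l$ is at most $y\ge0$ with probability at most $C(1+y)/\sqrt{l+1}$ (Kozlov, 1976). The variable $S$ is such a maximum, with $l$ binomial $(t,w)$. Hence $Ee^{-2\Delta S}\le C/(\Delta\sqrt{tw})$. Integrating over $x$, the regret at stage $t+1$ is at most

$$\min\Big\{\Delta,\ \frac C{t\Delta},\ \frac C{t\Delta}(\Delta^2tw)^{-1/4}\Big\}.$$

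Summing over $t$ proves (11).

Now consider $\delta$. For $\nu,\nu'\in\mathcal M$, let $F$ be an observable event on which $\sum_{k\le n}\delta_k(\nu-\nu')^2(X_k)\le v$. On $F$, the squared likelihood ratio is at most $e^v$ times an exponential martingale of mean one. So Schwarz's inequality gives

$$P_{\nu'}(F)\le e^{v/2}P_\nu(F)^{1/2}.\tag{12}$$

Take $w=c/K^2$, with $c$ small. We may assume $nw\ge1$, since otherwise the conclusion is immediate. Put $u=(nw)^{-1/2}$ and $\nu\equiv u$. Among the first $n$ stages, let $N$ count the responses observed in $[0,1-w]$, and let $N'$ count the covariates in $(1-w,1]$. For $u\le\Delta\le1$, let

$$F=\{N\le\Delta^{-2},\ N'\le10nw\}.$$

On $F$, at least $n/2$ responses are skipped. So (11) gives $P_\nu(F)\le CK\sqrt n/(nu)=CK\sqrt w$. By (12) with $v=14$, $P_{\mu_\Delta}(F)\le1/10$ if $c$ is small enough. Since $P(N'>10nw)\le1/10$, it follows that $P_{\mu_\Delta}(N\le\Delta^{-2})\le1/5$.

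Next, $\Delta E_{\mu_\Delta}N=R_n(\delta,\mu_\Delta)$. By (11) and Markov's inequality, $P_{\mu_\Delta}(N>M\Delta^{-2})\le1/4$ for a suitable $M=CK\log K\ge2$. Therefore

$$P_{\mu_\Delta}(\Delta^{-2}<N\le M\Delta^{-2})\ge\tfrac12.$$

By (12) with $v=M$, this event has probability at least $e^{-M}/4$ when the regression function is zero.

We finish as in Farrell (1964). The events obtained from $\Delta^{-2}=M^j$, for integers $0\le j\le\log(nw)/\log M$, are disjoint. Hence $\log(nw)\le4e^M\log M$, which proves the theorem. $\square$

Thus the skipped responses cost a factor of order at least $\log\log n/\log\log\log n$ at some monotone function, although they cost only a constant factor on every class $\mathcal M(m)$. We do not know whether this order is attained.
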